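\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\conv{{\rm conv}}
\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}

\begin{document}

\title{\bf Short Proofs for Primitive Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give short, self-contained proofs of the two theorems of Deza, Manoussakis, and Onn on primitive zonotopes. Their lower bound $\lfloor (k+1)d/2\rfloor$ on the largest diameter of a lattice polytope in $[0,k]^d$, for $k\leq 2d-1$, follows from a single exchange step, with no case distinction. Their theorem on multicriteria matroid optimization follows from the greedy algorithm and Cramer's rule.
\end{abstract}

\section{Introduction}
We reprove, at full strength, the two theorems of the article~\cite{DMO} in which Deza, Manoussakis, and Onn introduced primitive zonotopes. Section~\ref{zon} contains the definitions and proves the three standard facts on zonotopes that we need. Section~\ref{diam} deals with the diameter bound~\cite[Theorem~3.2]{DMO}, and Section~\ref{mat} with the matroid theorem~\cite[Theorem~4.1]{DMO}.

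The diameter of lattice polytopes is studied because of its bearing on the simplex method. The lower bound of~\cite{DMO} requires a large set of short integer vectors spread evenly over the coordinates. The two earlier proofs that we know of construct such a set from regular pieces: perfect matchings in~\cite{DMO}, and orbits of a cyclic group in the more general work of Deza and Pournin~\cite{DP22}. We show that no such decomposition is needed. One may start with the unit vectors and any further roots of type $B_d$ in the right number, and correct the imbalance one vector at a time.

The matroid theorem belongs to the edge-direction approach to convex maximization, developed by Onn~\cite{O03}, Onn and Rothblum~\cite{OR}, and Melamed and Onn~\cite{MO}. Besides the greedy algorithm, the proofs in~\cite{DMO,MO,O03} use three results: the description of the edges of a matroid polytope, the refinement of a polytope by the zonotope of its edge directions, and an algorithm that lists the vertices of a zonotope in fixed dimension. We dispense with the first two and replace the third by a scan of the integer points of a box. Our tools are classical, and we credit each one where it is used.

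\section{Zonotopes and their generators}\label{zon}
\subsection{Notation}
A {\em lattice $(d,k)$-polytope} is a $d$-dimensional polytope with vertices in $\{0,1,\dots,k\}^d$. The {\em diameter} of a polytope is that of its graph. We write $e_1,\dots,e_d$ for the unit vectors and $hg$ for the scalar product of $h$ and $g$. The {\em normal cone} of a polytope $P\subset\RR^d$ at a vertex $u$ is the set of all $h\in\RR^d$ with $hu>hy$ for every other vertex $y$ of $P$. It is nonempty and open in $\RR^d$, whatever the dimension of $P$. We only consider normal cones at vertices.

Let $G\subset\ZZ^d$ be a finite set of nonzero, pairwise nonparallel vectors spanning $\RR^d$. The zonotope with {\em generators} $G$ and its {\em widths} are
$$H(G)=\sum_{g\in G}[0,1]\,g\qquad\mbox{and}\qquad \ell_i=\sum_{g\in G}|g_i|\quad (i=1,\dots,d).$$
Let $G_q(d,p)$ consist of the nonzero vectors of $\ZZ^d$ that have $q$-norm at most $p$, coprime entries, and a positive first nonzero entry. The {\em primitive zonotope} $H_q(d,p)$ is $H(G_q(d,p))$. Keeping only the nonnegative generators gives $H_q^+(d,p)$.

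\subsection{Basic properties}
Call $h\in\RR^d$ {\em generic} if $hg\neq0$ for all $g\in G$. The {\em sign pattern} of $h$ is the list of the signs of the numbers $hg$, and $v(h)$ denotes the sum of the generators with $hg>0$. The following facts are well known, see for instance~\cite[Lecture~7]{Z95} for background.

\begin{property}\label{basic}$\:$
\begin{itemize}
\item[$(i)$] The vertices of $H(G)$ are the points $v(h)$ with $h$ generic. The normal cone at $v(h)$ consists of the vectors with the same sign pattern as $h$.
\item[$(ii)$] If no width exceeds $k$, then a translate of $H(G)$ is a lattice $(d,k)$-polytope.
\item[$(iii)$] The diameter of $H(G)$ is $|G|$.
\end{itemize}
\end{property}

\begin{proof}
A point $\sum\lambda_g g$ with $0\leq\lambda_g\leq1$ maximizes $h$ over $H(G)$ if and only if $\lambda_g=1$ whenever $hg>0$ and $\lambda_g=0$ whenever $hg<0$. In particular, the face maximizing $h$ is
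$$F(h)=v(h)+\sum_{hg=0}[0,1]\,g,$$
and $(i)$ follows. The vertices are integral and the $i$th coordinate ranges over an interval of length $\ell_i$, which gives $(ii)$.

The face $F(h)$ is an edge when exactly one generator $g$ is orthogonal to $h$, and only then. Its ends are $v(h\pm\varepsilon g)$ for small $\varepsilon>0$, so moving along an edge changes exactly one sign. Hence, for generic $h$, a path from $v(h)$ to $v(-h)$ has at least $|G|$ edges. Conversely, let $h$ and $h'$ be generic. The vectors $g/(hg)$ are distinct, so we may perturb $h'$ within its normal cone to make the ratios $h'g/(hg)$ distinct. The segment from $h$ to $h'$ then crosses each hyperplane $g^\perp$ at most once, and never two at the same point. The faces maximized along this segment form a path from $v(h)$ to $v(h')$ with at most $|G|$ edges.
\end{proof}

\section{Lattice polytopes of large diameter}\label{diam}
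Write $\delta(d,k)$ for the largest diameter of a lattice $(d,k)$-polytope. Naddef~\cite{N89} proved $\delta(d,1)=d$, and Kleinschmidt and Onn~\cite{KO92} proved $\delta(d,k)\leq kd$. The latter bound was lowered in~\cite{DM16,DP18}.

The lower bound in Theorem~\ref{A} is proved in~\cite{DMO} by splitting the complete graph $K_d$ into perfect matchings and deleting the corresponding generators one matching at a time. For odd $d$, a dummy vertex is added and the matchings are modified in two alternating ways. Deza and Pournin~\cite{DP22} later found the largest diameter of a lattice zonotope in $[0,k]^d$ for all $d$ and $k$. In the present range, and for $d\geq3$, they take full orbits of a signed cyclic shift and complete them by part of a reserved orbit, listed in a prescribed order~\cite[Lemma~4.1]{DP22}.

Our proof borrows a standard move from the theory of degree sequences, which transfers an edge from a vertex of high degree to one of low degree. It is sometimes called a balancing hinge flip, see Brown and Mikl\'os~\cite{BM26} and the references therein.

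\begin{theorem}[{\cite[Theorem~3.2]{DMO}}]\label{A}
Let $1\leq k\leq 2d-1$. Some set $G$ of generators of $H_1(d,2)$ yields a zonotope $H(G)$ that has diameter $\lfloor (k+1)d/2\rfloor$ and is a translate of a lattice $(d,k)$-polytope. Consequently, $\delta(d,k)\geq\lfloor (k+1)d/2\rfloor$. For $k=d$ one may take $H_1^+(d,2)$, of diameter $\binom{d+1}{2}$, without translating it. For $k=2d-1$ one may take $H_1(d,2)$, of diameter $d^2$.
\end{theorem}

\begin{proof}
The $d^2$ generators of $H_1(d,2)$ are the vectors $e_i$ and $e_i\pm e_j$ with $i<j$. We regard them up to sign, so that swapping two coordinates permutes them. For any set of these generators, $\ell_i$ counts the members that {\em use} coordinate $i$, that is, are nonzero there.

Put $N=\lfloor (k+1)d/2\rfloor$, so that $d\leq N\leq d^2$. Start with any set $G$ of $N$ generators that contains the unit vectors. Then
$$\ell_1+\dots+\ell_d\ =\ d+2(N-d)\ \leq\ kd.$$
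Suppose that $\ell_i>k$ for some $i$. Then $\ell_j<k$ for some $j$, and so more members of $G$ use $i$ without $j$ than use $j$ without $i$. Swapping coordinates $i$ and $j$ maps generators of the first kind injectively to generators of the second kind. It therefore sends some $g\in G$ of the first kind to a generator $g'\notin G$. As $g'$ is not a unit vector, neither is $g$.

Replace $g$ by $g'$. This lowers $\ell_i$ by one, raises $\ell_j$ to at most $k$, and changes no other width. The total excess of the widths over $k$ has dropped by one, so repeating the step leads to a set $G$ with no width above $k$. It still has $N$ members and contains the unit vectors. By Property~\ref{basic} items $(ii)$ and $(iii)$, it is as required.

Finally, $H_1^+(d,2)$ has $\binom{d+1}{2}$ nonnegative generators and all widths equal to $d$, while $H_1(d,2)$ has $d^2$ generators and all widths equal to $2d-1$.
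\end{proof}

\begin{example}
Let $(d,k)=(3,4)$, so $N=7$. The set $\{e_1,e_2,e_3,e_1\pm e_2,e_1\pm e_3\}$ has widths $(5,3,3)$. Replacing $e_1+e_3$ by $e_2+e_3$ gives widths $(4,4,3)$, and thus a lattice $(3,4)$-polytope of diameter $7$.
\end{example}

\noindent
The proof uses only the inequalities $d\leq N\leq d^2$ and $2N-d\leq kd$. The last one is also necessary for a lattice zonotope with $N$ generators to fit in $[0,k]^d$, since at most $d$ generators have $1$-norm less than $2$. So, in this range, the sum of the widths is the only obstruction.

\section{Projections of matroids}\label{mat}
We work in the setting of~\cite{DMO,MO}. A {\em matroid} on $\{1,\dots,n\}$ is identified with the set $S\subset\{0,1\}^n$ of the incidence vectors of its bases. A {\em $p$-bounded} matrix is a matrix $W\in\{0,1,\dots,p\}^{d\times n}$, and $W^j$ is its $j$th column. Given $S$, $W$, and a convex function $f:\RR^d\to\RR$, the {\em multicriteria matroid optimization problem} asks for an $x\in S$ maximizing $f(Wx)$. One oracle tests independence in the matroid, and another compares the values of $f$ at two integer points. A polytope {\em refines} another if each normal cone of the first lies in a normal cone of the second.

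For $w\in\RR^n$, the {\em greedy algorithm} scans the elements in order of nonincreasing $w_j$, breaking ties by index, and keeps each element that preserves independence. Its output depends on $w$ only through the scanning order, and it maximizes $wx$ over $S$, see Edmonds~\cite{E71}. To recall why, list the greedy basis as $b_1,\dots,b_r$ and any basis as $c_1,\dots,c_r$, both in scanning order. For each $t$, the augmentation axiom gives a $c_s$ with $s\leq t$ that extends $\{b_1,\dots,b_{t-1}\}$ to a larger independent set. The first element with this property is $b_t$, so $w_{b_t}\geq w_{c_s}\geq w_{c_t}$.

This dependence on the order alone is the familiar reason why the permutahedron refines every matroid polytope, see Ardila's survey~\cite{A21}. We apply the same reasoning directly in $\RR^d$ to obtain item $(i)$ below. The construction for item $(ii)$ is the one in~\cite{DMO}. For item $(iii)$, we use Cramer's rule as in the classical bound on the weights of a threshold function~\cite{MTT}.

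\begin{theorem}[{\cite[Theorem~4.1]{DMO}}]\label{B}
Let $d$ and $p$ be positive integers, and let $m(d,p)$ count the vertices of $H=H_\infty(d,p)$.
\begin{itemize}
\item[$(i)$] For every $n$, every matroid $S\subset\{0,1\}^n$, and every $p$-bounded $d\times n$ matrix $W$, the polytope $\conv(WS)$ is refined by $H$ and has at most $m(d,p)$ vertices.
\item[$(ii)$] For some such $n$, $S$, and $W$, the polytope $\conv(WS)$ is a translate of $H$. So the largest possible number of vertices of $\conv(WS)$ is exactly $m(d,p)$.
\item[$(iii)$] For fixed $d$, the multicriteria matroid optimization problem is solved by $m(d,p)$ runs of the greedy algorithm, with a total number of arithmetic operations and oracle queries polynomial in $n$ and $p$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Let $C$ be a normal cone of $H$. Each difference $W^i-W^j$ has entries between $-p$ and $p$, so it is a multiple, possibly zero, of a generator of $H$. By Property~\ref{basic} item $(i)$, the sign of $hW^i-hW^j$ is the same for all $h\in C$. The greedy algorithm with weights $hW$ therefore returns the same basis $x_C$ for all $h\in C$, and
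$$h(Wx_C-y)\ \geq\ 0\qquad\mbox{for all } h\in C \mbox{ and } y\in\conv(WS).$$
Since $C$ is open, the inequality is strict unless $y=Wx_C$. Thus $Wx_C$ is a vertex of $\conv(WS)$ whose normal cone contains $C$. Every vertex of $\conv(WS)$ is one of the points $Wx_C$, because its normal cone is open, hence contains a generic vector, and so meets some $C$.

\medskip\noindent
$(ii)$ Split each generator as $g=g^+-g^-$, where $g^+,g^-\in\{0,\dots,p\}^d$ are its positive and negative parts. Let $W$ have one pair of columns $g^+,g^-$ for each $g$, and let $S$ be the partition matroid whose bases select one column from each pair. Then
$$\conv(WS)\ =\ \conv\Big(\sum_g\{g^-,g^+\}\Big)\ =\ \sum_g\big(g^-+[0,1]\,g\big)\ =\ \sum_g g^-+H.$$

\noindent
$(iii)$ The maximum of $f$ over $\conv(WS)$ is attained at a vertex, so the best of the $m(d,p)$ bases $x_C$ is optimal. Given a vector $h\in C$, one greedy run finds $x_C$ in time polynomial in $n$. It remains to find one vector in each $C$.

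Write $C=\{h: Ah>0\}$, where the rows of $A$ are the generators with suitable signs, and let ${\bf 1}$ be the all-ones vector. The polyhedron $\{h:Ah\geq{\bf 1}\}$ is nonempty and $A$ has rank $d$, so it has a vertex $z$. This vertex solves $Mz={\bf 1}$ for a nonsingular $d\times d$ submatrix $M$ of $A$. By Cramer's rule, the point $|\det M|\,z$ of $C$ has integer coordinates of absolute value at most $R=d!\,p^{d-1}$. It therefore suffices to scan $\{-R,\dots,R\}^d$ and keep one generic vector of each sign pattern. There are $O(p^{d(d-1)})$ points and $O(p^d)$ generators, so the scan takes time polynomial in $p$.
\end{proof}

\begin{example}
For $(d,p)=(2,1)$, the generators are $e_1$, $e_2$, and $e_1\pm e_2$, and $R=2$. The generic points of $\{-2,\dots,2\}^2$ are $(\pm1,\pm2)$ and $(\pm2,\pm1)$, one in each of the $m(2,1)=8$ normal cones. The cone containing $(1,2)$ is given by $h_2>h_1>0$. Throughout this cone, and for every matroid, the greedy algorithm scans the columns of $W$ in the order $(1,1)$, $(0,1)$, $(1,0)$, $(0,0)$.
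\end{example}

\noindent
The scan also shows that $m(d,p)=O(p^{d(d-1)})$ for fixed $d$. Melamed and Onn~\cite{MO} derive this estimate from the general bound on the number of vertices of a zonotope.

\end{document}
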